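# In-Sample and Out-of-Sample Fit under Convex Constraints: Sign Reversal and Sharp Bounds in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen (2007) showed that in regular models each unit of in-sample overfit costs one unit of expected out-of-sample fit, when the two samples are equally large. We determine how far this relation extends to constrained estimation. The setting is a regression with iid Gaussian errors, an out-of-sample information matrix that is $\pi$ times the in-sample one, and a closed convex constraint that the true parameter satisfies. The relation can be reversed: there are polytopes for which expected out-of-sample fit increases with the overfit, one for one, up to an error of smaller order. Over all such models, the correlation between in-sample and out-of-sample fit takes exactly the values strictly between $-\sqrt{\pi/(\pi+1)}$ and $+\sqrt{\pi/(\pi+4)}$. With regressors of rank $k$, the regression slope of out-of-sample on in-sample fit is at most $5\pi k^{1/8}$ in absolute value, and for $k\ge2$ this order is attained with either sign. Without convexity, or without the information matrix equality, the correlation can be arbitrarily close to $+1$.

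*Keywords:* Overfitting, Out-of-Sample Likelihood, Convex Constraints, Winner's Curse, Forecast Combination.

## 1 Introduction

Forecasting models are often estimated under constraints. Combination weights are confined to the simplex, and regression coefficients are given a budget. Such constraints are useful only when they bind, and then the usual asymptotic theory for interior points does not describe the estimator. This paper asks what an unusually good in-sample fit says about out-of-sample performance in that situation.

Our main contribution is a pair of sharp bounds, Theorems 1 and 2, together with the construction in Theorem 3 that attains them. They show that the negative relation between in-sample and out-of-sample fit can turn positive in a correctly specified convex model, and they determine by how much.

Consider the regressions

$$Y_1=X_1\theta_0+u_1,\qquad Y_2=X_2\theta_0+u_2,$$

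where $\mathcal X=(Y_1,X_1)$ is used for estimation and $\mathcal Y=(Y_2,X_2)$ for evaluation. The errors are iid $\mathrm N(0,1)$. The regressors are fixed and satisfy $X_2^{\mathrm T}X_2=\pi X_1^{\mathrm T}X_1$, so $\pi>0$ plays the role of the ratio of sample sizes. Let $Q$ be minus the sum of squared residuals, and let $\hat\theta$ maximize $Q(\mathcal X,\theta)$ over a set $\Theta$ that contains $\theta_0$. The in-sample and out-of-sample fit, relative to the truth, are

$$T=Q(\mathcal X,\hat\theta)-Q(\mathcal X,\theta_0),\qquad S=Q(\mathcal Y,\hat\theta)-Q(\mathcal Y,\theta_0).$$

Without constraints,

$$\mathrm E(S\mid\mathcal X)=-\pi T,\qquad \operatorname{corr}(T,S)=-\sqrt{\frac{\pi}{\pi+2}}.\tag{1}$$

Hansen (2007, 2010) showed that the same joint distribution arises in the limit in regular likelihood models, and that a similar one arises for general extremum estimators. He deduced a winner's curse: among equally good models, the one that fits best in-sample is expected to do worst out-of-sample. An early instance is due to Shimizu (1978).

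We obtain the following results when $\Theta$ is convex. Here $k$ is the rank of $X_1$.

- The correlation between $T$ and $S$ is negative if $k=1$, but it can be positive for every $k\ge2$. For $\pi=1$ its exact range over all dimensions is $(-1/\sqrt2,\,1/\sqrt5)$, while (1) gives $-1/\sqrt3$.
- The slope, which is $-\pi$ in (1), can be as large as a constant times $\pi k^{1/8}$ with either sign, and no larger.
- The winner's curse can be reversed. There are equally good models among which the best in-sample fit identifies the best expected out-of-sample fit with probability close to one.

The closest earlier work concerns least squares under convex constraints. If $\Theta$ is a convex cone with apex $\theta_0$, as in the boundary problems of Chernoff (1954), the first identity in (1) remains true. Amelunxen, Lotz, McCoy, and Tropp (2014) study the distribution of $T$ in that case. For general convex sets, Chatterjee (2014) and van de Geer and Wainwright (2017) prove concentration of the estimation loss, and Han, Sen, and Shen (2022) give a normal approximation for $T$. In other settings, Boucheron and Massart (2011) bound the fluctuations of the overfit, and Saumard (2012) shows that overfit and loss agree to first order in certain linear models. These results treat the two quantities separately or compare their levels. To our knowledge, neither the sign reversal nor sharp bounds on the dependence have appeared before. Al-Ghattas (2026) found a different reversal, in which tightening a correct convex constraint raises the mean loss. Our two-dimensional example uses the same large-noise limit as that paper.

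Our results describe the extremes over all convex constraints. The extremal sets are specially constructed, and we do not claim that a positive relation is typical in applications.

## 2 Theoretical Results

Write $X_1^{\mathrm T}X_1=R^{\mathrm T}R$, where $R$ has $k$ linearly independent rows, and define

$$K=R(\Theta-\theta_0)\subset\mathbb R^k,\qquad h=R(\hat\theta-\theta_0),\qquad L=|h|^2.$$

We have $X_1^{\mathrm T}u_1=R^{\mathrm T}Z$ and $X_2^{\mathrm T}u_2=\sqrt\pi R^{\mathrm T}\tilde Z$, where $Z$ and $\tilde Z$ are independent $\mathrm N_k(0,I)$. So $h$ is the point of $K$ nearest to $Z$, and

$$T=2\langle Z,h\rangle-L=\max_{v\in K}\{2\langle Z,v\rangle-|v|^2\},\qquad S=2\sqrt\pi\langle\tilde Z,h\rangle-\pi L.\tag{2}$$

It follows that

$$\mathrm E(S\mid\mathcal X)=-\pi L,\quad \operatorname{cov}(T,S)=-\pi\operatorname{cov}(T,L),\quad \operatorname{var}S=\pi^2\operatorname{var}L+4\pi\mathrm EL.\tag{3}$$

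**Assumption 1** *The set $K$ is closed and convex, $0\in K$, and $K\ne\{0\}$.*

Under Assumption 1, both $T$ and $S$ have positive variance. We study the correlation and the slope,

$$\rho(K)=\operatorname{corr}(T,S),\qquad \beta(K)=\frac{\operatorname{cov}(T,S)}{\operatorname{var}T}.$$

We call a polytope *proper* if the origin lies in its interior. Throughout, $\xi$ is the first coordinate of $Z$ and $\|V\|_p=(\mathrm E|V|^p)^{1/p}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

**Theorem 1** *Under Assumption 1,*

$$-\sqrt{\frac{\pi}{\pi+1}}<\rho(K)<\sqrt{\frac{\pi}{\pi+4}}.$$

*Every number in this interval equals $\rho(K)$ for a proper polytope $K$ of some dimension.*

**Remark.** The lower endpoint comes from the known inequality $\operatorname{var}L\le4\mathrm EL$; see Han, Sen, and Shen (2022, Lemma 2.4) for cones. The upper endpoint comes from $\operatorname{var}(2L-T)\le4\mathrm EL$. Most of the work lies in showing that it can be approached.

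The slope, unlike the correlation, has no bound that is free of the dimension.

**Theorem 2** *(i) Under Assumption 1,*

$$\operatorname{var}L\le25\,k^{1/4}\operatorname{var}T,\qquad\text{and hence}\qquad|\beta(K)|\le5\pi k^{1/8}.$$

*(ii) For every $k\ge2$ there are proper polytopes $K_+,K_-\subset\mathbb R^k$ with*

$$\beta(K_+)\ge c\pi k^{1/8},\qquad\beta(K_-)\le-c\pi k^{1/8}.$$

*(iii) If $k=1$ and Assumption 1 holds, then $\beta(K)<0$.*

**Remark.** Part (i) requires a lower bound on $\operatorname{var}T$, which concentration inequalities do not provide. Part (ii) shows that the exponent $1/4$ in the variance inequality is also sharp.

### 2.1 Models That Reverse the Relation

A positive correlation already occurs when three forecasts are combined.

**Example 1** Let $K$ be $\epsilon$ times the triangle with vertices $(1,0)$, $(-1,0)$ and $(0,r)$, where $0<r\le1$. Write $Z=(\xi,\eta)$, $W=\max(|\xi|,r\eta)$ and $A=\{r\eta>|\xi|\}$. As $\epsilon\to0$, the estimator is almost surely eventually at the vertex that maximizes $\langle Z,v\rangle$. By dominated convergence, $T/(2\epsilon)\to W$ and $L/\epsilon^2\to1-(1-r^2)1_A$ in mean square. Therefore

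$$\frac{\operatorname{cov}(T,S)}{2\pi\epsilon^3}\to(1-r^2)\operatorname{cov}(W,1_A).$$

At $r=1$ we have $W=|Z|\cos\phi$, where $\phi$ is the angle between $Z$ and the nearest vertex, and $|Z|$ is independent of $(\phi,1_A)$. Given $A$, the angle is uniform on $[0^\circ,45^\circ]$. Given $A^c$, it has this distribution with probability $2/3$ and is uniform on $[45^\circ,90^\circ]$ otherwise. So $\operatorname{cov}(W,1_A)>0$ at $r=1$, and by continuity also for $r$ slightly below one. For such $r$ and small $\epsilon$, we have $\rho(K)>0$.

The next family turns this weak effect into an almost exact linear relation.

**Theorem 3** *Let $a,b\ge2$ be integers and let $|\mu|\le a/2$. There is a proper polytope of dimension $k\le Ca^8b^2$ for which*

$$\|T-\mathrm ET-2\mu\xi\|_2\le C,\tag{4}$$

$$\|L-\mathrm EL-(2\mu-a)\xi\|_2\le C(1+a/b),\tag{5}$$

$$|\mathrm EL-\mu^2-(a-\mu)^2|\le C(1+a^2/b).\tag{6}$$

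The polytope has the form

$$K=\{(x,v,w):\ |x|\le a,\ v\in(a-x)P_1,\ w\in(a+x)P_2\}.\tag{7}$$

The scalar $x$ divides a budget between two blocks of coefficients. Each block yields an almost deterministic gain in-sample. The first block is costly out-of-sample, while the second is nearly harmless. The gains are balanced so that the estimate of $x$ is about $\mu+\xi/2$. For $0<\mu<a/2$, a larger $\xi$ then improves the in-sample fit and also moves budget away from the costly block.

**Corollary 4** *For every $\gamma>0$ there is a sequence of proper polytopes along which $\operatorname{var}T\to\infty$ and*

$$\mathrm E(S\mid\mathcal X)-\mathrm ES=\gamma\,(T-\mathrm ET)+e,$$

*where $\|e\|_2$ stays bounded.*

The choice $\gamma=\pi$ gives the centered version of (1) with the opposite sign.

**Remark.** There is no conflict with Hansen's limit theory. In that theory $\Theta$ is fixed and $\theta_0$ is an interior point, so $K$ expands to $\mathbb R^k$ as the sample grows. Our constraints remain on the scale of the estimation error.

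### 2.2 Extensions

The upper bound in Theorem 1 needs both convexity and the information matrix equality. When the latter fails, (2) holds with $Z$ and $\tilde Z$ independent $\mathrm N_k(0,\Lambda)$ for a positive diagonal matrix $\Lambda$. For $K=\mathbb R^k$ this is the limit distribution in Hansen (2007, Theorem 1).

**Theorem 5** *(i) Let $\Lambda=I$, and let $\psi$ be bounded and continuous on $[0,\infty)$. There are finite sets $K_j\ni0$, of varying dimension, and numbers $c_j$, $d_j$ and $s_j>0$, such that*

$$T-c_j\to\xi^2,\qquad (S-d_j)/s_j\to\psi(\xi^2)$$

*in mean square. In particular, over finite sets that contain the origin, $\rho$ has supremum $1$ and infimum $-1$.*

*(ii) Over all $k$, all $\Lambda$, and all $K$ that satisfy Assumption 1, $\rho$ has supremum $1$.*

So when one selects from a finite list of forecasts that includes the optimal one, standardized out-of-sample fit can approximate any bounded continuous function of the centered in-sample fit.

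## 3 Implications

### 3.1 Model Selection

Fix $M$, and consider $M$ models that use mutually orthogonal blocks of regressors and have the same set $K$. Each contains the truth and all have the same dimension, so AIC and BIC rank them by in-sample fit. If $K=\mathbb R^k$, then (1) shows that the winner always has the worst value of $\mathrm E(S\mid\mathcal X)$.

Now use the polytopes of Corollary 4. By (4) and (5), the standardized values of $T$ and of $\mathrm E(S\mid\mathcal X)$ converge in each model to the same normal variable. These variables are independent across models. So the winner has the *best* value of $\mathrm E(S\mid\mathcal X)$ with probability tending to one.

The reversal concerns fluctuations around the mean. Every model that satisfies Assumption 1 has $-\pi T\le\mathrm E(S\mid\mathcal X)\le0$, so estimation error is still costly. What fails is the use of the realized overfit to rank that cost.

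### 3.2 Model Averaging and Shrinkage

Every proper polytope arises from a forecast combination problem. Take its vertices as the columns of $R$, let $\Theta$ be the simplex, and choose weights $\theta_0$ with $R\theta_0=0$. Thus Theorems 1 and 2 are sharp within the class of least squares combinations with nonnegative weights that sum to one. The number of forecasts may be much larger than their rank $k$.

The reversal can also occur for the constrained lasso. Append to $R$ a row whose entries all equal $H$, and let $\Theta$ be the unit $\ell_1$ ball. The budget then equals the $\ell_1$ norm of $\theta_0$, and the new constraint set is

$$\Big\{\Big(\big(1-\tfrac{s}{2H}\big)v-\tfrac{s}{2H}v',\,-s\Big):\ v,v'\in K,\ 0\le s\le2H\Big\}.$$

As $H\to\infty$, this set converges on bounded sets to $K\times(-\infty,0]$. The extra factor adds $\min(\eta,0)^2$ to both $T$ and $L$, where $\eta$ is standard normal. By the continuity property in Section A.1, the bounds (4)–(6) hold for this lasso problem when $H$ is large.

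## 4 Concluding Remarks

In Gaussian regression, correct specification and convexity do not ensure that a better in-sample fit predicts a worse out-of-sample fit. They do limit the departure from the regular case: the correlation stays below $\sqrt{\pi/(\pi+4)}$, and the slope grows at most like $k^{1/8}$. Neither limit can be improved, apart from the constant in the second. We have not determined that constant, nor characterized the convex sets for which the relation is negative.

## A Appendix of Proofs

The sharpness statements in Theorems 1 and 2 use Theorem 3, whose proof in Section A.4 does not depend on them.

### A.1 Preliminaries

Under Assumption 1, regard $h$, $T$ and $L$ as functions of $z\in\mathbb R^k$. The projection $h$ is 1-Lipschitz, and $T$ is convex with $\nabla T=2h$. So the Jacobian $J$ of $h$ exists almost everywhere and is symmetric with eigenvalues in $[0,1]$. Moreover $\nabla L=2Jh$. Since $0\in K$, we have $\langle z-h,h\rangle\ge0$, and thus

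$$0\le L\le\langle z,h\rangle=\tfrac12(T+L)\le T\le|z|^2.\tag{8}$$

*Continuity.* If closed convex sets containing the origin converge in Hausdorff distance on bounded sets, their projections converge pointwise. By (8), $T$ and $L$ then converge in mean square. So $\rho$ and $\beta$ converge whenever the limit is not $\{0\}$. Every set in Assumption 1 is such a limit of proper polytopes, and $K\times\{0\}$ has the same $T$ and $L$ as $K$. Hence $\rho(K)$ and $\beta(K)$ can be approximated by proper polytopes in any dimension that is at least $k$.

*Gaussian identities.* We use the following standard facts; see Nourdin and Peccati (2012, Chapters 1–2), and Bellec and Zhang (2021) for (G2). The function $f$ and the vector field $V$ are locally Lipschitz, and they and their derivatives grow at most polynomially.

- **(G1)** $\operatorname{var}f\le\mathrm E|\nabla f|^2$, with equality only if $f$ is affine.
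- **(G2)** The variable $\zeta=\langle Z,V\rangle-\operatorname{div}V$ satisfies $\mathrm E(f\zeta)=\mathrm E\langle\nabla f,V\rangle$. In particular $\mathrm E\zeta=0$. Also $\mathrm E\zeta^2\le\mathrm E|V|^2+\mathrm E\|DV\|_F^2$, where $DV$ is the Jacobian and $\|\cdot\|_F$ is the Frobenius norm.
- **(G3)** Let $Z_r=rZ+\sqrt{1-r^2}Z'$, where $Z'$ is an independent copy of $Z$. Then $\operatorname{var}f=\int_0^1\mathrm E\langle\nabla f(Z),\nabla f(Z_r)\rangle\,\mathrm dr$.

### A.2 Proof of Theorem 1

By (3) and the Cauchy–Schwarz inequality,

$$\rho^2\le\frac{\pi\operatorname{var}L}{\pi\operatorname{var}L+4\mathrm EL}.\tag{9}$$

By (G1), $\operatorname{var}L\le4\mathrm E|Jh|^2\le4\mathrm EL$. Equality would make $L$ affine, and therefore constant because it is nonnegative. This would contradict $\operatorname{var}L=4\mathrm EL>0$. So $\rho^2<\pi/(\pi+1)$.

Next, $\nabla(2L-T)=2(2J-I)h$ has norm at most $2|h|$. By (G1),

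$$4\operatorname{var}L-4\operatorname{cov}(T,L)+\operatorname{var}T\le4\mathrm EL.$$

If $\rho\ge0$, then $\operatorname{cov}(T,L)\le0$, so $\operatorname{var}L<\mathrm EL$. Now (9) gives $\rho^2<\pi/(\pi+4)$.

To approach the upper endpoint, apply Theorem 3 with $\mu=b$ and $a=b^2$, and let $b\to\infty$. Then $(T-\mathrm ET)/(2b)\to\xi$ and $(L-\mathrm EL)/a\to-\xi$ in mean square, and $\mathrm EL/a^2\to1$. By (3), $\rho\to\pi/\sqrt{\pi^2+4\pi}$.

For the lower endpoint, take the circular cone $K=\{(x,w)\in\mathbb R\times\mathbb R^\nu:|w|\le\epsilon x\}$ with $\epsilon=\mu/\sqrt\nu$ and $\mu>0$. Write $Z=(\xi,\eta)$. Then $T=L\le(|\xi|+\epsilon|\eta|)^2$, and

$$L=\frac{(\xi+\epsilon|\eta|)_+^2}{1+\epsilon^2}\qquad\text{when }Z\notin K.$$

As $\nu\to\infty$, we have $\mathrm P(Z\in K)\to0$, so $L\to(\xi+\mu)_+^2$ in mean square. Letting $\mu\to\infty$ next gives $\operatorname{var}L/\mathrm EL\to4$, and hence $\rho\to-\sqrt{\pi/(\pi+1)}$.

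By continuity, there are proper polytopes $K_0$ and $K_1$ of a common dimension whose correlations are arbitrarily close to the two endpoints. The sets $(1-s)K_0+sK_1$, $0\le s\le1$, are proper polytopes, and their correlation is continuous in $s$. So every intermediate value is attained. ∎

### A.3 Proof of Theorem 2

Write $\sigma^2=\operatorname{var}T$ and $A=\mathrm EL^2$. The first lemma is in the spirit of Ding, Eldan, and Zhai (2015), who bound the variance of a Gaussian supremum from below in terms of its mean.

**Lemma A.1** *Under Assumption 1, $A\le\sigma^2(5+\tfrac32\mathrm ET)$ and $\mathrm ET\le\sqrt{2k}\,\sigma$.*

**Proof.** By (G2) with $V=Z$,

$$\operatorname{cov}(T,|Z|^2)=\mathrm E\langle\nabla T,Z\rangle=\mathrm E(T+L).$$

Since $\operatorname{var}|Z|^2=2k$, the second claim follows.

Let $B=\mathrm E(L^2T)$, so that $\mathrm EL^3\le B$ by (8). Applying $\mathrm E\zeta=0$ to the field $L^2h$ gives

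$$\mathrm E(L^2\operatorname{tr}J)=\mathrm E(L^2\langle Z,h\rangle)-4\mathrm E(L\langle h,Jh\rangle)\le B.$$

Now take $V=Lh$. Then $|V|^2=L^3$ and $DV=LJ+2h(Jh)^{\mathrm T}$. Since $\|J\|_F^2\le\operatorname{tr}J$, we have $\|DV\|_F^2\le2L^2\operatorname{tr}J+8L^2$. Thus $\mathrm E\zeta^2\le3B+8A$. Also $2A=\mathrm E\langle\nabla T,V\rangle=\mathrm E\{(T-\mathrm ET)\zeta\}$, so

$$4A^2\le\sigma^2(3B+8A).$$

By (G1), $\operatorname{var}(L^2)\le16\mathrm EL^3\le16B$. Therefore

$$B=A\,\mathrm ET+\operatorname{cov}(L^2,T)\le A\,\mathrm ET+4\sigma\sqrt B\le A\,\mathrm ET+\tfrac12B+8\sigma^2.$$

This gives $B\le2A\,\mathrm ET+16\sigma^2$, and hence

$$4A^2\le\sigma^2A(6\mathrm ET+8)+48\sigma^4.$$

If $A\ge4\sigma^2$, the last term is at most $12\sigma^2A$, and the first claim follows. If $A<4\sigma^2$, it is immediate. ∎

**Lemma A.2** *Under Assumption 1, $\operatorname{var}L\le8\sqrt{\sigma A}$.*

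**Proof.** Let $g_r=J(Z_r)h(Z_r)$, so that $\mathrm E|g_r|^4\le A$. In what follows, $h$ and $J$ are evaluated at $Z$. By (G3) and the Cauchy–Schwarz inequality for the semidefinite form $J$,

$$\operatorname{var}L=4\int_0^1\mathrm E\langle h,Jg_r\rangle\,\mathrm dr\le4\sqrt{\mathrm EL}\int_0^1\sqrt{\mathrm E\langle g_r,Jg_r\rangle}\,\mathrm dr.$$

Let $J_r=\mathrm E(J\mid Z_r)$. Since $g_r$ is a function of $Z_r$,

$$\mathrm E\langle g_r,Jg_r\rangle=\mathrm E\langle g_r,J_rg_r\rangle\le\sqrt{A\,\mathrm E\|J_r\|_F^2}.$$

Let $T=\sum_jf_j$ be the Hermite expansion of $T$, grouped by degree. The entries of $\nabla^2f_j$ have Hermite degree $j-2$, and $\mathrm E\|\nabla^2f_j\|_F^2=j(j-1)\mathrm Ef_j^2$. Conditioning on $Z_r$ multiplies a component of degree $i$ by $r^i$. Since $2J=\nabla^2T$,

$$\mathrm E\|J_r\|_F^2=\frac14\sum_{j\ge2}j(j-1)r^{2j-4}\,\mathrm Ef_j^2\le\frac{\sigma^2}{(1-r)^2}.$$

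Here we used $j(j-1)\le2(j-1)^2$ and $(j-1)r^{j-2}\le\sum_{i\ge0}r^i$. Combining the three displays with $\mathrm EL\le\sqrt A$ gives

$$\operatorname{var}L\le4\sqrt{\sigma A}\int_0^1(1-r)^{-1/2}\,\mathrm dr=8\sqrt{\sigma A}.\qquad∎$$

**Proof of (i).** Lemma A.1 gives $A\le\sigma^2(5+3\sqrt k\,\sigma)$. If $\sqrt k\,\sigma\le1$, then $\operatorname{var}L\le A\le8\sigma^2$. Otherwise $A\le8\sqrt k\,\sigma^3$, and Lemma A.2 gives

$$\operatorname{var}L\le8\sqrt8\,k^{1/4}\sigma^2\le25k^{1/4}\sigma^2.$$

Finally, $|\beta|\le\pi\sqrt{\operatorname{var}L}/\sigma$ by (3).

**Proof of (iii).** Let $K$ have endpoints $-a_1$ and $a_2$, where $0\le a_i\le\infty$. Put $D=a_2$ if $Z>0$ and $D=a_1$ otherwise. Then $D$ is independent of $|Z|$, and

$$L=\min(|Z|,D)^2,\qquad T=Z^2-(|Z|-D)_+^2.$$

Both are nondecreasing in $|Z|$ and in $D$. By Chebyshev's covariance inequality, both terms in

$$\operatorname{cov}(T,L)=\mathrm E\operatorname{cov}(T,L\mid D)+\operatorname{cov}\{\mathrm E(T\mid D),\mathrm E(L\mid D)\}$$

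are nonnegative. The first is positive, because $\mathrm P(D>0)>0$ and both functions increase strictly for $|Z|<D$.

**Proof of (ii).** Apply Theorem 3 with $\mu=\pm b$ and $a\ge b^2$. By (4) and (5),

$$|\operatorname{cov}(T,L)+2\mu a|\le Ca,\qquad\operatorname{var}T\le(2b+C)^2.$$

Fix $b$ as a sufficiently large universal constant. Then $\beta$ has the sign of $\mu$ and $|\beta|\ge c\pi a$, while the dimension is at most $Ca^8$. For large $k$, choose the largest $a$ with $Ca^8\le k$, and use continuity to obtain a proper polytope in $\mathbb R^k$. The finitely many remaining $k\ge2$ are covered, after reducing $c$, by continuity together with Example 1 and part (iii). ∎

### A.4 Proof of Theorem 3 and Corollary 4

For a polytope $P\ni0$ and a point $z$, let $T_P(t)$ and $L_P(t)$ be the values of $T$ and $L$ for $K=tP$. Let $W_P=\max_{v\in P}\langle z,v\rangle$.

**Lemma A.3** *Suppose that $P$ lies in the centered ball of radius $r$. For each $z$ there is a step function $q_P$ with values in $[0,r^2]$ such that*

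$$T_P'(t)=2W_P-2\int_0^tq_P(s)\,\mathrm ds,\qquad L_P(t)=\int_0^t2s\,q_P(s)\,\mathrm ds.\tag{10}$$

*If all vertices of $P$ are unit vectors and $z$ is standard Gaussian, then $q_P=1$ on all of $(0,t]$ with probability at least $1-t\,\mathrm EW_P$.*

**Proof.** The projection $p(t)$ of $z$ on $tP$ is continuous in $t$. The points that project into the relative interior of a face $F$ of $P$ form a convex set. So the values of $t$ for which $p(t)/t$ lies in that relative interior form an interval.

On this interval $p(t)=tc_F+\Pi_Fz$. Here $c_F$ is the shortest vector in the affine hull of $F$, and $\Pi_F$ projects on the linear space parallel to $F$. Put $q_P=|c_F|^2\le r^2$ on the interval. Since $c_F\perp\Pi_Fz$,

$$L_P=t^2q_P+|\Pi_Fz|^2,\qquad T_P=2t\langle z,c_F\rangle-t^2q_P+|\Pi_Fz|^2.$$

So, except at finitely many points, $L_P'=2tq_P$, $T_P''=-2q_P$ and $T_P'=(T_P-L_P)/t$. The last expression is continuous in $t$. It tends to $2W_P$ as $t\to0$, because $|T_P-2tW_P|$ and $L_P$ are at most $t^2r^2$. This proves (10).

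Now suppose that the vertices are unit vectors. For a vertex $v$, we have $p(t)=tv$ exactly when

$$\langle z,v-v'\rangle\ge t(1-\langle v,v'\rangle)\quad\text{for all vertices }v'.$$

This condition persists when $t$ decreases, so it implies $q_P=1$ on $(0,t]$. The divergence of $p(t)$ with respect to $z$ equals $\dim F$ almost everywhere. By (G2),

$$\mathrm P(\dim F\ge1)\le\mathrm E\dim F=\mathrm E\langle z,p(t)\rangle\le t\,\mathrm EW_P.\qquad∎$$

The next lemma uses about $e^{\sqrt d}$ random directions, a choice that we take from Nazarov (2003).

**Lemma A.4** *For $d\ge16$ there is a proper polytope $P\subset\mathbb R^d$, whose vertices are unit vectors, such that for standard Gaussian $z$,*

$$\tfrac34\le\mathrm EW_P\le Cd^{1/4},\qquad\operatorname{var}W_P\le Cd^{-1/2}.$$

**Proof.** Let $P$ be the convex hull of $\pm v_1,\dots,\pm v_M$, where the $v_j$ are independent and uniform on the unit sphere and $M=\lceil e^{\sqrt d}\rceil\ge d$. Almost surely $P$ is proper. For every realization, $\mathrm EW_P\ge\mathrm E|\xi|>3/4$.

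The variables $\sqrt{d-3}\,\langle v_j,z\rangle/|z|$ are iid and independent of $z$. Their density is proportional to $\{1-y^2/(d-3)\}_+^{(d-3)/2}$. The negative logarithm of this density has second derivative at least one on its support. By the contraction theorem of Caffarelli (2000), the increasing map $g$ that carries $\mathrm N(0,1)$ to such a law is 1-Lipschitz. By symmetry $g$ is odd. Hence

$$W_P=\frac{|z|}{\sqrt{d-3}}\;g\Big(\max_{j\le M}|\eta_j|\Big),$$

where the $\eta_j$ are iid $\mathrm N(0,1)$ and independent of $z$.

The maximum has mean at most $\sqrt{2\log2M}$ and variance at most $C/\log M$; see Boucheron and Thomas (2012). The same bounds hold after applying $g$. Also $\mathrm E|z|^2=d$ and $\operatorname{var}|z|\le1$. So under the joint law of $P$ and $z$, the variable $W_P$ has mean $\bar w\le Cd^{1/4}$ and

$$\mathrm E(W_P-\bar w)^2\le\frac{C}{\log M}+\frac{C\log M}{d}\le Cd^{-1/2}.$$

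Choose a proper realization of $P$ for which the conditional expectation of $(W_P-\bar w)^2$ obeys the same bound. ∎

**Proof of Theorem 3.**

*Step 1: the first block.* Take $P$ from Lemma A.4 with $d=a^4$. Put $N=a^4b^2$ and $P_1=N^{-1/2}P^N$, where $P^N$ is the Cartesian product. Subscripts 1 and 2 will refer to the two blocks in (7). The problem for $P_1$ separates over the $N$ factors. So (10) holds for $T_1$ and $L_1$ with

$$W_1=N^{-1/2}\sum_{i=1}^NW_P^{(i)},\qquad q_1(t)=N^{-1}\sum_{i=1}^Nq_P^{(i)}(t/\sqrt N),$$

where the terms of each sum are iid. By Lemma A.4 and $ab\ge4$,

$$3a\le\mathrm EW_1\le Ca^3b,\qquad\|W_1-\mathrm EW_1\|_2\le C/a.\tag{11}$$

An average of $N$ iid variables with values in $[0,1]$ is within $CN^{-1/2}$ of its mean in $\|\cdot\|_4$. We use this fact twice.

First, let $\Delta$ be the fraction of indices $i$ for which $q_P^{(i)}$ is not identically one on $(0,2a/\sqrt N]$. Lemma A.3 gives $\mathrm E\Delta\le2aN^{-1/2}\mathrm EW_P\le C/b$. Therefore

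$$1-\Delta\le q_1\le1\ \text{ on }(0,2a],\qquad\|\Delta\|_4\le C/b.\tag{12}$$

Second, for fixed $t\le2a$, the three variables

$$\int_0^tq_1,\qquad2tW_1-T_1(t),\qquad L_1(t)\tag{13}$$

are averages of $N$ iid variables with values in $[0,2a]$, $[0,4a^2]$ and $[0,4a^2]$. In $\|\cdot\|_4$ they are within $C/a$, $C$ and $C$ of their means, respectively.

*Step 2: the second block.* Define

$$\omega=\mu+\mathrm EW_1-\mathrm E\int_0^{a-\mu}q_1.$$

By (11) and $|\mu|\le a/2$, we have $a\le\omega\le Ca^3b$. Let $\nu=\lceil2a^2\omega^2\rceil$ and $P_2=[-\epsilon,\epsilon]^\nu$, where $\epsilon=\omega/(\nu\,\mathrm E|\xi|)$. Then $\mathrm EW_2=\omega$, and $P_2$ has radius $\epsilon\sqrt\nu\le1/a$. By (G1) and Lemma A.3, for $t\le2a$,

$$\|W_2-\omega\|_2\le1/a,\quad 0\le q_2\le a^{-2},\quad0\le2tW_2-T_2(t)\le4,\quad0\le L_2(t)\le4.\tag{14}$$

Define $K$ by (7). It is the convex hull of $\{-a\}\times2aP_1\times\{0\}$ and $\{a\}\times\{0\}\times2aP_2$. It is a proper polytope, and its dimension is $1+Nd+\nu\le Ca^8b^2$.

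*Step 3: the estimate of $x$.* Maximizing over $v$ and $w$ first gives $T=\max_{|x|\le a}G(x)$, where

$$G(x)=2x\xi-x^2+T_1(a-x)+T_2(a+x).$$

Put $U=G'(\mu)/2$. By (10),

$$\tfrac12G'(x)=U-\int_\mu^x\kappa,\qquad\kappa(x)=1+q_1(a-x)+q_2(a+x).$$

On $(-a,a)$ we have $\kappa\ge1$ and $|\kappa-2|\le\Delta+a^{-2}$. By the choice of $\omega$,

$$U-\xi=-(W_1-\mathrm EW_1)+(W_2-\omega)+\Big(\int_0^{a-\mu}q_1-\mathrm E\int_0^{a-\mu}q_1\Big)-\int_0^{a+\mu}q_2.$$

So (11), (13) and (14) give $\|U-\xi\|_2\le C/a$. We also have $\|U\|_4\le C$, because $W_1$ and $W_2$ are 1-Lipschitz functions of standard Gaussian vectors.

Let $\hat x=\mu+\delta$ maximize $G$. Since $\kappa\ge1$, the number $\delta$ lies between $0$ and $U$. If $|U|<a/2$, then $\hat x$ is interior, so $U=\int_\mu^{\hat x}\kappa$ and

$$|2\delta-U|\le(\Delta+a^{-2})|U|.$$

If $|U|\ge a/2$, then $|2\delta-U|\le|U|\le2U^2/a$. By (12) and Hölder's inequality,

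$$\|2\delta-\xi\|_2\le C(1/a+1/b).\tag{15}$$

*Step 4: the in-sample fit.* Since $\kappa\ge1$, we have $0\le T-G(\mu)\le2U\delta-\delta^2\le U^2$. So $\|T-G(\mu)\|_2\le C$. Moreover,

$$G(\mu)-2\mu\xi=-\mu^2+T_1(a-\mu)+T_2(a+\mu)$$

has standard deviation at most $C$, by (11), (13) and (14). This proves (4).

*Step 5: the loss.* We have $L=\hat x^2+L_1(a-\hat x)+L_2(a+\hat x)$. By (10) and (12), the difference $L_1(a-\hat x)-L_1(a-\mu)$ is within $4a\Delta|\delta|$ of $(a-\hat x)^2-(a-\mu)^2$. Expanding the squares and using (14) gives

$$\big|L-\mu^2-L_1(a-\mu)-2\delta(2\mu-a)\big|\le2U^2+4a\Delta|U|+4.$$

Since $|2\mu-a|\le2a$, it follows from (12), (13) and (15) that

$$\big\|L-\mu^2-\mathrm EL_1(a-\mu)-(2\mu-a)\xi\big\|_2\le C(1+a/b).$$

Centering proves (5). Taking expectations proves (6), because $|\mathrm EL_1(a-\mu)-(a-\mu)^2|\le4a^2\mathrm E\Delta\le Ca^2/b$. ∎

**Proof of Corollary 4.** Take $b=a\to\infty$ and $\mu=\pi a/\{2(\pi+\gamma)\}$. Then $\pi(a-2\mu)=2\gamma\mu$, and the claim follows from (3), (4) and (5). ∎

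### A.5 Proof of Theorem 5

**(i)** Adding a constant to $\psi$ only changes $d_j$, so assume that $\psi\le-1$. Fix a finite grid $\{x_i\}\subset\mathbb R$ that contains zero, and a number $s\ge1$. Put $t_i=\{-s\psi(x_i^2)\}^{1/2}$.

Let $w_N$ be the mean of the maximum of $N$ independent standard normal variables. As $N\to\infty$, we have $w_N\to\infty$ and $w_{N+1}-w_N\to0$, and the variance of the maximum tends to zero. So as $\lambda\to\infty$ we can choose $N_i\to\infty$ with $2t_iw_{N_i}-t_i^2=\lambda+o(1)$. With distinct coordinate vectors $e_0$ and $e_{il}$, where $e_0$ is the first, let

$$K=\{0\}\cup\bigcup_i\{x_ie_0+t_ie_{il}:1\le l\le N_i\}.$$

The best in-sample fit in group $i$ is $\lambda+\xi^2-(\xi-x_i)^2$, up to an error that tends to zero in mean square. Let $\hat x$ be the grid point nearest to $\xi$, which is almost surely unique. As $\lambda\to\infty$, its group wins with probability tending to one, and in mean square

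$$T-\lambda\to\xi^2-(\xi-\hat x)^2,\qquad L\to\hat x^2-s\psi(\hat x^2).$$

By (2), $\|S+\pi L\|_2=2\sqrt{\pi\mathrm EL}$. So letting $s\to\infty$ next gives $S/(\pi s)\to\psi(\hat x^2)$.

Finally, refine and extend the grid so that $\hat x\to\xi$. Dominated convergence applies because $|\xi-\hat x|\le|\xi|$ and $\psi$ is bounded. A diagonal sequence proves the first claim. For the second, take $\psi(y)=\pm\min(y,M)$ and let $M\to\infty$.

**(ii)** For $a,\mu>0$, let

$$K=\{(x,v,w)\in\mathbb R\times\mathbb R^\nu\times\mathbb R^\nu:\ 0\le x\le a,\ |v|\le a-x,\ |w|\le x\}.$$

Give the coordinates of $Z$ in the three blocks the variances $1$, $4a^2/\nu$ and $(a+3\mu)^2/\nu$. As $\nu\to\infty$, the norms of the last two blocks tend to $2a$ and $a+3\mu$ in mean square. Both limits exceed $a$, so both norm constraints bind with probability tending to one. The criterion, maximized over $v$ and $w$, therefore converges uniformly on $[0,a]$ to

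$$G(x)=3a^2+2x(\xi+3\mu)-3x^2.$$

Its maximizer $\hat x$ is $\mu+\xi/3$, truncated to $[0,a]$. The last two blocks contribute a term with variance $O(1/\nu)$ to $\langle\tilde Z,h\rangle$. So in mean square,

$$T\to G(\hat x),\qquad S\to2\sqrt\pi\,\tilde\xi\hat x-\pi(a^2-2a\hat x+3\hat x^2),$$

where $\tilde\xi$ is the first coordinate of $\tilde Z$.

Now take $a=\mu^2$ and let $\mu\to\infty$. The effect of the truncation is exponentially small. For the limiting pair, $(T-\mathrm ET)/(2\mu)\to\xi$ and $(S-\mathrm ES)/a\to2\pi\xi/3$ in mean square. Hence $\rho\to1$ along a diagonal sequence. ∎
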